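# A Sharp Threshold for Testing High-Dimensional Conditional Independences with Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Residualization tests of conditional independence (CI) are often run with random forests, but their known guarantees require more accuracy than deep forests deliver. We analyze the test of Ankan and Textor for categorical and ordinal data, using greedy Gini forests that are trained and evaluated on the same $n$ observations. A few confounders are hidden among many independent, irrelevant binary variables. We find a sharp threshold in the fraction of variables tried at each split. For deep trees grown without resampling on at least $n^{1/2+\delta}$ variables, the threshold is $1-2^{-1/4}\approx0.159$. Above it, the test is asymptotically calibrated and has the local power of its oracle version, although the forests have mean squared error $n^{-o(1)}$. Below it, a single confounder makes the test reject a true null almost always. A similar threshold holds for bootstrapped forests with larger nodes, and the usual default settings fail. The proofs rest on an exact symmetry that decouples two greedy trees grown on the same covariates.

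## Introduction

A test is useful only if its p-values can be believed. In causal model testing, a miscalibrated CI test discards correct models. In structure learning, it keeps edges that do not exist.

Ankan and Textor (2022) proposed a CI test for categorical and ordinal data that combines residuals with a Hotelling-type statistic. They derived its null distribution for parametric M-estimators. For practical use, however, they recommended random forests, on the hypothesis that forests would discard irrelevant conditioning variables and keep the test calibrated. They supported this by simulation.

The standard theory does not settle this hypothesis. It bounds the bias of the test by the Cauchy–Schwarz inequality, so the product of the two mean squared errors must be $o(1/n)$ (Shah and Peters 2020). Deep trees miss this requirement by a wide margin, because they keep splitting on whichever irrelevant variable best fits the noise. Moreover, both forests search the same variables on the same observations, so their errors are dependent. This raises three questions:

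1. Can the test be calibrated with greedy, overfitted forests and no sample splitting?
2. If so, which tuning parameters decide this?
3. Does the overfitting cost power?

This paper answers these questions for a model that extends the simulation design of Ankan and Textor. We show that overfitting on many irrelevant variables is asymptotically harmless and costs no power. Calibration is decided by the fraction of observations whose leaves were never split on the confounders. This fraction follows a branching process, which produces a sharp threshold (Table 1).

| Resampling | Node size | Variables $k$ | Tried per split | Asymptotic Type I error |
|---|---|---|---|---|
| none | $\log^8n$ | $n^{0.6}$ | $k/6$ | $\alpha$ |
| none | $\log^8n$ | $n^{0.6}$ | $k/7$ | $>1-10^{-38}$ |
| bootstrap | $n^{1/3}$ | $n^{0.2}$ | $k/4$ | $\alpha$ |
| bootstrap | $n^{1/3}$ | $n^{0.2}$ | $k/5$ | $>1-10^{-29}$ |
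| bootstrap | $n^{1/3}$ | $n^{0.2}$ | $\sqrt k$ | $1$ |
| bootstrap | $10$ | $n^{0.2}$ | $\sqrt k$ | $\ge 1/2$ |

*Table 1: Consequences of Theorem 1 and Proposition 4 for a level-$\alpha$ test with 50 trees, when one confounder affects binary $X$ and $Y$ in the same way.*

## Background & related work

We observe $n$ independent rows $(X_i,Y_i,Z_i)$. The variables $X$ and $Y$ are categorical or ordinal with fixed numbers of levels, and $Z\in\{0,1\}^k$. We write $\mathbf 1_x$ for the indicator vector of level $x$. A prime marks the $Y$-counterpart of a quantity defined for $X$. The null hypothesis is $X\perp\!\!\!\perp Y\mid Z$.

Earlier work falls into three groups. First, *rate-based guarantees* treat the regressions as black boxes and assume that they converge quickly (Chernozhukov et al. 2018; Shah and Peters 2020). Guarantees for forest-based tests likewise assume convergence rates (Chi, Fan, and Lv 2022). Newey and Robins (2018) showed that slower regressions can suffice if their errors are made independent by training on separate samples. We obtain a similar effect on one sample. Gu et al. (2026) improve on the product of rates by changing the estimator, whereas we leave the test unchanged.

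Second, the *theory of forests* (Breiman 2001) has concentrated on prediction error and on pointwise inference with honest trees (Scornet, Biau, and Vert 2015; Wager and Athey 2018; Chi et al. 2022). The closest setting to ours is that of Syrgkanis and Zampetakis (2020), who study greedy trees with few relevant binary features. Our assumption A2 resembles their conditions. Concentration over all possible nodes follows Wager and Walther (2015).

Third, there is *evidence of miscalibration*. In simulations by Robinson and Lall (2026), the false positive rate of forest-based tests grows with the sample size and the dimension. A recent preprint (arXiv:2612.06569) proves undercoverage of doubly robust intervals built from fully grown forests. To our knowledge, no earlier result proves calibration for greedy forests that violate the rate condition, or locates the boundary between calibration and failure.

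Our main tool combines two known ideas. The inputs that produce a given transcript of a communication protocol form a product set (Kushilevitz and Nisan 1997), and exchangeable pairs can be used to bound permutation statistics (Stein 1986; Chatterjee 2007).

## Test description

### Residual

Let $K(x,y)$ be antisymmetric with $|K|\le1$, and extend it bilinearly by $K(p,q)=\sum_{x,y}p(x)K(x,y)q(y)$. Given an estimate $\hat p_i$ of the law of $X$ given $Z=Z_i$, the residual is
$$R_i=K(\mathbf 1_{X_i},\hat p_i).$$
For ordinal $X$, the choice $K(x,y)=\operatorname{sign}(x-y)$ gives the residual of Li and Shepherd (2012). For categorical $X$, we use $K(x,y)=\mathbb I(x=c)-\mathbb I(y=c)$ for each level $c$ but the last.

### Test statistic

Let $d$ be the row vector of the sums $\sum_iR_iR_i'$, with one entry for each pair of residuals. Let $\hat\Sigma$ be the sample covariance matrix of the products $R_iR_i'$. All three statistics of Ankan and Textor have the form
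$$Q=\tfrac1n\,d\,\hat\Sigma^{-1}d^T .$$
We set $Q=\infty$ if $\hat\Sigma$ is singular. The test compares $Q$ with $\chi^2(\mathrm{df})$, where $\mathrm{df}$ is the length of $d$. The *oracle* versions $R_i^\circ,d^\circ,Q^\circ$ use the true conditional probabilities.

### Conditional probability model

We fit one probability forest (Malley et al. 2012) for $X$ and one for $Y$. Each has a fixed number $B$ of independently randomized trees. A tree gives row $i$ a weight $\omega_i$. *Without resampling* all weights are 1, and under the *bootstrap* they are the usual multinomial counts.

For a node $A$, let $M_A$ be its total weight and $\hat p_A$ its weighted class frequencies. If $M_A\ge\ell$, we draw $m$ of the $k$ variables uniformly as candidates; $m$ is often called `mtry`. A candidate is admissible if both of its children $A_0,A_1$ have positive weight. We split on the admissible candidate with the largest Gini gain,
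$$M_{A_0}\|\hat p_{A_0}-\hat p_A\|^2+M_{A_1}\|\hat p_{A_1}-\hat p_A\|^2,$$
and break ties by the order of drawing. A node is a leaf if $M_A<\ell$ or if no candidate is admissible. Finally, $\hat p_i$ averages, over all trees, the frequencies in the leaf containing row $i$.

## Theoretical analysis

We make three assumptions.

**A1 (Sparse confounding).** $Z=(U,W)$, where $U\in\{0,1\}^s$ and $s\ge1$ is fixed. The law of $(X,Y,U)$ is fixed and has full support. The coordinates of $W$ are independent fair coins, independent of $(X,Y,U)$. The forests are not told which variables form $U$.

**A2 (Visible confounders).** Conditional on any values of any proper subset of the coordinates of $U$, including the empty subset, $X$ is associated with at least one remaining coordinate. The same holds for $Y$.

**A3 (Scaling).** We have $k=n^{\kappa+o(1)}$, $m\ge n^{c}$ for some $c>0$, and $m/k\to\gamma\in[0,1]$. The node size satisfies $\ell=n^{a+o(1)}$ and $\ell\ge\log^8n$, where $0\le a<3/4$ and $\kappa+a>1/2$. Under the bootstrap, we also require $a>1/4$.

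Assumption A2 holds for Lebesgue-almost all conditional probability tables. We write $p_u$ for the law of $X$ given $U=u$.

### Decoupling

We begin with a symmetry that holds for every sample size and all tuning parameters. Take one tree from each forest and two rows $i,h$ with $U_i=U_h$. Call a column of $W$ *$X$-critical* if exchanging just its entries in rows $i$ and $h$ alters the splits of the $X$-tree or the rows in its nodes. Define $Y$-critical columns in the same way.

The pair $(i,h)$ is *blocked* if some column is critical for both trees, and *free* otherwise. For a free pair, let $\tau$ exchange entries $i$ and $h$ in $Y$, in $\omega'$, and in every $Y$-critical column.

**Proposition 1.** *Assume A1 and $X\perp\!\!\!\perp Y\mid Z$. Then $\tau$ is a probability-preserving involution of the event that $(i,h)$ is free. It leaves the $X$-tree unchanged and exchanges rows $i$ and $h$ in the $Y$-tree.*

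*Proof.* The matrices $W$ that produce a given tree form a product set over the columns. The Appendix has the details. ∎

If all pairs were free, we could shuffle the errors of one tree within the strata of $U$ without affecting the other tree. The next result shows that enough pairs are free. Let $e_i=R_i-R_i^\circ$, and let $\bar e_u$ be its mean over the $n_u$ rows with $U_i=u$. Put
$$L=\log n,\qquad D=\lfloor\log_2(n/\ell)\rfloor,\qquad q=\max(1-m/k,\tfrac12),$$
$$\varepsilon=L^3/\sqrt\ell,\qquad\varphi=q^D,\qquad\psi=\varepsilon+L^s\varphi .$$
Here $\varepsilon$ bounds the noise in a leaf, and $\varphi$ governs the chance that a path misses a confounder.

**Proposition 2.** *Assume A1–A3 and $X\perp\!\!\!\perp Y\mid Z$. For every $\delta>0$,*
$$\sum_ie_ie_i'=\sum_un_u\bar e_u\bar e_u'+O_P\!\left(\sqrt n\,\psi+\sqrt n\,L\psi^2+n^{1+\delta}\psi^2/k\right).$$

*Proof.* A blocking column must be an extreme outlier in both trees. Away from the roots, the chance of finding such a column is about $1/k$. The Appendix has the details. ∎

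### Calibration

Proposition 2 replaces mean squared errors by stratum means, in which most of the noise cancels. This leads to our main result. Define
$$\gamma^*(a)=1-2^{-1/(4(1-a))}.$$

**Theorem 1.** *Assume A1–A3 and $X\perp\!\!\!\perp Y\mid Z$.*

*(a) If $\gamma>\gamma^*(a)$, then $Q-Q^\circ\to0$ in probability, and $Q$ converges in distribution to $\chi^2(\mathrm{df})$.*

*(b) Suppose that $\gamma<\gamma^*(a)$, that $s=1$, and that $K(p_1,p_0)K'(p_1',p_0')\ne0$ for some entry of $d$. Then, for every critical value $x$,*
$$\liminf_{n\to\infty}P(Q>x)\ge\left(1-\Big(\frac{\gamma}{1-\gamma}\Big)^{B}\right)^2 .$$

*Proof.* Up to factors $n^{o(1)}$, the leading bias of $d$ is $n\varphi^2$, and its standard deviation is $\sqrt n$. These balance at $\gamma^*(a)$. The Appendix has the details. ∎

For categorical or binary $X$ and $Y$, the condition on $K$ and $K'$ in (b) follows from A2.

### Discrimination

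Convergence in probability is preserved under contiguity. In case (a), therefore, $Q-Q^\circ\to0$ under every sequence of alternatives contiguous to the null. This includes all perturbations of order $n^{-1/2}$ of the law of $(X,Y,U)$. Against these alternatives, the test has the same limiting power as if both conditional probabilities were known.

### Relationship to the rate condition

Part (a) cannot be obtained from the usual condition on mean squared errors.

**Proposition 3.** *In case (a), suppose that there is no resampling and $a<1/4$. For some $c>0$, with probability tending to one, $n^{-1}\sum_i\|\hat p_i-p_{U_i}\|^2\ge c\ell^{-2}$, and likewise for $Y$.*

*Proof.* Every split fits some noise, and there are of order $n/\ell$ splits. The Appendix has the details. ∎

For $\ell=\log^8n$, the product of the two mean squared errors thus exceeds $1/n$ by a factor of $n^{1-o(1)}$.

## Applications

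Ankan and Textor used the defaults of `ranger` (Wright and Ziegler 2017) with 50 trees. These are the bootstrap, $m=\lfloor\sqrt k\rfloor$, and a constant node size. Theorem 1 does not cover nodes this small, but Proposition 1 does.

**Proposition 4.** *Assume A1 with $s=1$ and $X\perp\!\!\!\perp Y\mid Z$. Let $X$ and $Y$ be binary with $p_u=p_u'$ and $p_0\neq p_1$. Use the bootstrap, any node size, and $m=\lfloor\sqrt k\rfloor$, where $k=n^{\kappa+o(1)}$ and $\kappa>0$. Then $\liminf P(Q>x)\ge1/2$ for every $x$.*

*Proof.* Almost no path has the confounder as a candidate. The Appendix has the details. ∎

In model testing, a correct graph can therefore be rejected merely because the conditioning set is large. In the setting of Theorem 1, changing the tuning parameters removes this problem, and the test itself needs no modification.

## Conclusion

Under sparse confounding, the hypothesis that forests keep the residualization test calibrated is true above an explicit threshold and false below it. The usual default $m=\sqrt k$ lies below the threshold.

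Our results are asymptotic. They assume independent irrelevant variables, and A2 excludes variables that affect only one of $X$ and $Y$. The threshold in $\gamma$ is sharp, but we do not treat $\gamma=\gamma^*(a)$. We also do not claim that $\kappa+a>1/2$, or $a>1/4$ under the bootstrap, is necessary.

Proposition 1 uses only that the learner treats rows symmetrically and constrains each column separately. It may therefore also help to analyze tests based on boosting or forward selection.

## Appendix: Proofs of propositions

Forest residuals are averages of tree residuals, and $B$ is fixed. By bilinearity, we can work with one tree from each forest unless stated otherwise. Constants $c,C>0$ do not depend on $n$ and may change between lines. Statements about the $X$-tree also hold for the $Y$-tree.

A *cell* is a sequence of constraints $Z_j=z_j$ on distinct variables. Its *depth* is the length of the sequence, and its *address* is the sequence of values $z_j$. Nodes are cells. We draw the candidate sets in advance, independently for each address.

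For a cell $A$, write $P(A)$ for its probability, $p_A$ for the law of $X$ given $A$, $N_A$ for its number of rows, and $\tilde p_A$ for its unweighted frequencies. With $\pi=\min_uP(U=u)$, call $A$ *large* if $nP(A)\ge\pi^2\ell/2$. Call $A$ *resolved* if it fixes all of $U$. A row is *missed* if its leaf is unresolved.

For an irrelevant variable $j$ not used by $A$, define
$$V_j(A)=\sum_{i\in A}\omega_i(2W_{ij}-1)(\mathbf 1_{X_i}-\hat p_A),\qquad\lambda_A=P(A)\,\lambda_{\max}\big(\operatorname{cov}(\mathbf 1_X\mid A)\big)\sum_{i=1}^n\omega_i^2 .$$
Note that $\lambda_A\ge cnP(A)$. The Gini gain of $j$ equals $\|V_j(A)\|^2M_A/(4M_{A_0}M_{A_1})$. The *score* of $j$ at $A$ is $\|V_j(A)\|/\sqrt{2\lambda_A\log m}$. For a unit vector $\theta$, let $b=b(A,\theta)\in\mathbb R^n$ have entries
$$b_i=\mathbb I(i\in A)\,\omega_i\,\theta\cdot(\mathbf 1_{X_i}-\hat p_A)/\sqrt{\lambda_A}.$$

**Lemma 1.** *Assume A1, A3 and the null hypothesis, and fix $\delta\in(0,1/8)$. There is an event $E$ with $P(E^c)=O(n^{-10})$ on which all weights are at most $L$ and the following hold for all large cells $A,A'$.*

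*(i) $N_A$ and $M_A$ equal $(1+O(\varepsilon))nP(A)$, and $\hat p_A$ and $\tilde p_A$ equal $p_A+O(\varepsilon)$.*

*(ii) For all unit vectors $\theta,\theta'$, the vectors $b=b(A,\theta)$ and $b'=b'(A',\theta')$ have squared norms at most $1+O(\varepsilon)$, and $b\cdot b'\le\rho(A,A')+O(\varepsilon)$. Here $\rho(A,A')\le\rho$ for a constant $\rho<1$ that depends only on the law of $(X,Y,U)$. If $A$ and $A'$ share no irrelevant variable and their depths sum to at least $r$, then $\rho(A,A')\le2^{s-r/2}$.*

*(iii) Some irrelevant candidate at $A$ has score at least $1-\delta$.*

*Proof.* A weight exceeds $L$ with probability at most $1/\lceil L\rceil!$, so we may condition on weights that are all at most $L$. There are $e^{O(L^2)}$ pairs of cells of depth $O(L)$. Apply Bernstein's inequality and a union bound to the counts of each value of $(X,Y)$ in these cells and their intersections, weighted by $1$, $\omega$, $\omega^2$ or $\omega\omega'$. In a cell $A$, all these counts are within
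$$O\big(L^3\sqrt{nP(A)}+L^4\big)\tag{1}$$
of their expectations. This gives (i).

Replacing $\hat p_A$ by $p_A$ changes $b$ by $O(\varepsilon)$ in norm. After this replacement, (1) shows that $\|b\|^2$ and $b\cdot b'$ are within $O(\varepsilon)$ of their expectations. We have $\mathbb E\|b\|^2\le1$, with equality if $\theta$ is a top eigenvector. By CI,
$$\mathbb E[b\cdot b']=\frac{\sum_i\omega_i\omega_i'}{\sqrt{\lambda_A\lambda'_{A'}}}\,\mathbb E\Big[\mathbb I(Z\in A\cap A')\,\big(\theta\cdot(p_U-p_A)\big)\big(\theta'\cdot(p_U'-p'_{A'})\big)\Big].$$
By full support, $\operatorname{var}(\theta\cdot\mathbf 1_X\mid U)\ge c(\max\theta-\min\theta)^2$. Hence $\operatorname{var}(\theta\cdot p_U\mid A)\le\rho\operatorname{var}(\theta\cdot\mathbf 1_X\mid A)$ for some $\rho<1$.

Let $P_W$ denote the probability of the constraints on $W$ alone. Factoring these out and applying Cauchy–Schwarz bounds $\mathbb E[b\cdot b']$ by
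$$\rho(A,A')=\rho\,P_W(A\cap A')/\sqrt{P_W(A)P_W(A')}.$$
This quantity has the properties stated in (ii).

For (iii), we use Kolmogorov's lower bound (Ledoux and Talagrand 1991, Lemma 8.1). For independent random signs $\xi_i$, it gives $P(\sum_ib_i\xi_i>t)\ge e^{-(1+o(1))t^2/2}$ whenever $\|b\|\to1$, $t\to\infty$ and $t\max_i|b_i|\to0$.

Fix $A$ and a top eigenvector $\theta$. Condition on everything except the irrelevant columns not used by $A$, and suppose that $\|b\|^2=1+O(\varepsilon)$. At least $m/2$ of these columns are candidates, and $\max_i|b_i|=O(L/\sqrt\ell)$. Each of them independently has score at least $1-\delta$ with probability at least $m^{-1+\delta}$. So (iii) fails at $A$ with probability at most $\exp(-m^\delta/2)$, which survives the union bound over cells. ∎

**Shape of the trees.** On $E$, induction from the root shows that every node has $nP(A)\ge\pi\ell/2$ and that every node with $M_A\ge\ell$ is split. Hence all leaves have depth $D+O(1)$. Fix $D_0=D-O(1)$ such that, on $E$, all nodes of depth less than $D_0$ are split.

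Using A2, assign to each unresolved cell a remaining coordinate of $U$ that is associated with $X$ there. Call a node a *hit* if it is resolved or has this coordinate as a candidate. Positions on a path beyond its leaf also count as hits.

On $E$, the assigned coordinate has gain at least $cM_A$, while irrelevant variables have gain $O(\varepsilon^2M_A)$. An unresolved hit that is split is therefore split on a coordinate of $U$. Let $\mu_i$ indicate that the first $D_0$ nodes on the path of row $i$ contain fewer than $s$ hits. On $E$, every missed row has $\mu_i=1$, and so
$$|e_i|\le C(\varepsilon+\mu_i).\tag{2}$$

Given the data, the weights and the earlier candidate sets, each node on a path is a hit with probability at least $1-q$. Comparison with a binomial variable gives, under the same conditioning and for $t=O(L)$,
$$P(\text{the next $t$ nodes contain fewer than $s$ hits})\le CL^sq^t .\tag{3}$$
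In particular, $\mu_i$ has mean at most $CL^s\varphi$ given the data and the weights.

### Proof for proposition 1

Fix $X$, $U$, the weights and the candidate sets, and consider one possible tree, including the rows in each node. This tree determines the winning gain at every split. By induction from the root, a matrix $W$ produces this tree exactly when three conditions hold:

- each winning column takes the prescribed values on the rows of its node;
- each other candidate at a split is inadmissible or loses to the winning gain;
- each candidate at a leaf of weight at least $\ell$ is inadmissible.

Each condition concerns a single column. The matrices that produce the tree thus form a product set $\prod_j\mathcal C_j$. Define $\prod_j\mathcal C_j'$ in the same way for the $Y$-tree.

Let $\sigma$ be the transposition of $i$ and $h$. Column $W_j$ is $X$-critical iff $\sigma W_j\notin\mathcal C_j$, and $Y$-critical iff $\sigma W_j\notin\mathcal C_j'$. Let $\tilde W$ be the matrix after applying $\tau$.

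No $Y$-critical column is $X$-critical, so $\tilde W_j\in\mathcal C_j$ for all $j$, and the $X$-tree is unchanged. Also $\sigma\tilde W_j\in\mathcal C_j'$ for all $j$, so $(Y,\omega',\sigma\tilde W)$ produces the original $Y$-tree. The algorithm treats rows symmetrically, and $\sigma U=U$. Hence $(\sigma Y,\sigma\omega',\tilde W)$ produces this tree with $i$ and $h$ exchanged, and its constraint sets are $\sigma\mathcal C_j'$.

After applying $\tau$, column $j$ is therefore $Y$-critical iff $\tilde W_j\notin\mathcal C_j'$, which holds iff it was $Y$-critical before. For such a column, $\sigma\tilde W_j=W_j\in\mathcal C_j$, so it is still not $X$-critical. The pair remains free, and $\tau$ is an involution.

Finally, given $U$, the vectors $X,Y,\omega,\omega'$ and the columns of $W$ are independent, and the law of each is invariant under $\sigma$. A configuration and its image therefore have equal probability. ∎

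We record a consequence. For rows $i<h$ in the same stratum, put $\Delta_{ih}=(e_i-e_h)(e_i'-e_h')$. Let $\sum^*$ denote summation over such pairs with weight $1/n_{U_i}$. Then
$$F:=\sum_ie_ie_i'-\sum_un_u\bar e_u\bar e_u'={\sum}^*\Delta_{ih}.$$

**Lemma 2.** *Let $\chi\in[0,1]$ be a random variable with $|\chi\circ\tau-\chi|\le\eta$ for every free pair. For every $t>0$,*
$$\mathbb E\,\chi|F|\le t+\Big(\frac\eta2+\frac8t\Big)\,\mathbb E{\sum}^*|\Delta_{ih}|+\mathbb E\,\chi{\sum}^*|\Delta_{ih}|\,\mathbb I(\text{blocked}).$$
*The same holds with $R,R'$ in place of $e,e'$.*

*Proof.* Let $g(x)$ be $x/t$ clipped to $[-1,1]$, and put $H=\chi g(F)$. For a free pair, $\tau$ maps $\Delta_{ih}$ to $-\Delta_{ih}$ and $F$ to $F-\Delta_{ih}$. By Proposition 1,
$$\mathbb E[H\Delta_{ih}\mathbb I(\text{free})]=\tfrac12\mathbb E[(H-H\circ\tau)\Delta_{ih}\mathbb I(\text{free})]\le\tfrac12\mathbb E[\eta|\Delta_{ih}|+\Delta_{ih}^2/t],$$
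where the expectations are conditional on $U$. Now sum over pairs, and use $|\Delta_{ih}|\le16$ and $\chi|F|\le t+HF$. ∎

### Proof for proposition 2

Take $\delta$ so small that $2(1-4\delta)^2>1+\rho$, and fix $r$ with $2^{s-r/2}\le\delta/2$. Call an irrelevant variable a *contender* at $A$ if it is not used by $A$, is a candidate at $A$, and has score at least $1-2\delta$.

**Step 1: critical columns are contenders.** We work on $E$. At a split node, irrelevant variables have gain $(1+o(1))\|V_j(A)\|^2/M_A$. By Lemma 1(iii), an irrelevant winner is therefore a contender.

Suppose that column $j$ is $X$-critical for $(i,h)$. Take a highest node $A$ that is split differently after the exchange. It contains $i$ or $h$. It does not use $j$, since otherwise the ancestor split on $j$ would already have changed. Moreover, $j$ wins at $A$ either before or after the exchange.

The exchange changes $V_j(A)$ and the weights of the children by $O(L)=o(\sqrt\ell)$. By Lemma 1(iii) again, $j$ is a contender at $A$ in the original data.

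**Step 2: a joint tail bound.** Fix large cells $A,A'$ that do not use $j$. Condition on everything except column $j$, and suppose that Lemma 1(ii) holds for this pair. That event involves neither column $j$ nor the candidate sets.

Choose finite sets of unit vectors such that every $V$ satisfies $\theta\cdot V\ge(1-\delta)\|V\|$ for some $\theta$ in the set. If both scores of $j$ are at least $1-3\delta$, then for some $\theta,\theta'$ in these sets,
$$\sum_i(b_i+b_i')(2W_{ij}-1)\ge2(1-4\delta)\sqrt{2\log m}.$$
Since $\|b+b'\|^2\le2+2\rho(A,A')+o(1)$, Hoeffding's inequality bounds the probability of this by
$$C\,m^{-2(1-4\delta)^2/(1+\rho(A,A')+o(1))}.\tag{4}$$
This is always $O(m^{-1-c})$. Call $(A,A')$ *separated* if the cells share no irrelevant variable and their depths sum to at least $r$. For separated cells, (4) is $O(m^{-2+18\delta})$.

To apply (4) at random nodes, let $T^j$ be the tree grown with $j$ deleted from all candidate sets. Every node of the original tree that does not use $j$ is also a node of $T^j$. Whether $A$ is a node of $T^j$ depends neither on column $j$ nor on the candidate set at $A$.

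**Step 3: the top levels.** Consider all nodes $A$ and $A'$ of the two trees with depths less than $r$, and all irrelevant $j$ that are unused candidates at both. Let $\Xi$ be the maximum, over these choices, of the smaller of the two scores, with $\Xi=0$ if there is no such choice. By Step 2,
$$P(\Xi\ge1-3\delta)\le P(E^c)+Ck\,4^r(m/k)^2m^{-1-c}\to0 .$$

Let $\chi$ be $(1-2\delta-\Xi)/\delta$ clipped to $[0,1]$, multiplied by the indicator that all weights are at most $L$. Then $P(\chi=1)\to1$.

The map $\tau$ preserves this indicator, the cells of both trees, the candidate sets and every $\lambda_A$. When the indicator is 1, it changes each $V_j(A)$ and $V_j'(A')$ by $O(L)$. Since $\lambda_A\ge cn$ at depths less than $r$, Lemma 2 applies with $\eta=CL/\sqrt n$.

**Step 4: blocked pairs.** Suppose that $E$ holds, $\chi>0$, and $(i,h)$ is blocked. By Step 1, some $j$ is a contender at nodes $A$ and $A'$ of the two trees, each of which contains $i$ or $h$. Choose such a triple $(j,A,A')$ with minimal total depth.

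Then $A$ and $A'$ share no irrelevant variable, because a shared variable would be a contender at two proper ancestors. Their depths sum to at least $r$, because $\Xi<1-2\delta$. So $(A,A')$ is separated.

Let $I(j,A,A')$ indicate that $E$ holds, that $A$ and $A'$ are nodes containing $i$ or $h$, and that $j$ is a contender at both. By (2), it suffices to bound, for $g,g'\in\{i,h\}$,
$$\sum_j\ \sum_{A,A'}\mathbb E\big[I(j,A,A')(\varepsilon+\mu_g)(\varepsilon+\mu_{g'}')\big],\tag{5}$$
where the inner sum runs over large separated cells that do not use $j$.

Let $t(A)$ be the number of proper ancestors of $A$ that contain row $g$. Let $\nu(A)$ indicate that the first $\min(t(A),D_0)$ of them include fewer than $s$ hits. Neither quantity depends on column $j$. We take the expectation in three stages.

1. Condition on the data, the weights, and the candidate sets at $A$, $A'$ and their ancestors. Apply (3) to the rest of the path of $g$, skipping $A$ if it lies on that path. This replaces $\mu_g$ by $CL^s\nu(A)q^{D-t(A)}$. The two trees are conditionally independent, so we can do the same for $\mu'_{g'}$.
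2. Relax "$A$ is a node" to "$A$ is a node of $T^j$", and likewise for $A'$. Relax $E$ to Lemma 1(ii) for this pair. Averaging over the candidate sets at $A$ and $A'$ gives a factor $(m/k)^2$. Averaging over column $j$ gives a factor $Cm^{-2+18\delta}$ by (4).
3. The tree $T^j$ has $O(L)$ large nodes that contain $i$ or $h$, and $t(A)$ takes $O(L)$ values. For each value $t$, apply (3) to the first $\min(t,D_0)$ nodes on the path of $g$ in $T^j$. Given the data and the weights, the sum of $\varepsilon+CL^s\nu(A)q^{D-t(A)}$ over these nodes $A$ then has mean at most $L^C(\varepsilon+\varphi)$. The sum over $A'$ is conditionally independent of it and satisfies the same bound.

Summing over $j$ shows that (5) is at most $L^Cm^{18\delta}\psi^2/k$.

**Step 5: conclusion.** On $E$ we have $n_u\ge cn$ for all $u$. The event $E^c$ contributes $O(n^{-9})$ to each expectation in Lemma 2. By (2), (3) and the conditional independence of the trees, $\mathbb E\sum^*|\Delta_{ih}|\le Cn\psi^2$. Lemma 2 with $t=\sqrt n\,\psi$ now gives
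$$\mathbb E\,\chi|F|\le C\big(\sqrt n\,\psi+\sqrt n\,L\psi^2+nL^Cm^{18\delta}\psi^2/k\big).$$
The claim follows because $P(\chi=1)\to1$, $m\le n^C$, and $\delta$ is arbitrarily small. ∎

### Proof for theorem 1

Each entry of $d$ satisfies
$$d-d^\circ=\sum_ie_iR_i^{\circ\prime}+\sum_iR_i^\circ e_i'+\sum_un_u\bar e_u\bar e_u'+F.\tag{6}$$
Given $X$, $Z$ and the $X$-tree, the $R_i^{\circ\prime}$ are independent and bounded, with means $K'(p'_{U_i},p'_{U_i})=0$. The first sum therefore has second moment at most $\sum_i\mathbb Ee_i^2$. This is always $O(n)$, and by (2) it is $o(n)$ if $\psi\to0$. The same holds for the second sum.

Next we compute the stratum means on $E$. For a leaf $A$ compatible with $U=u$, the cell $Au=A\cap\{U=u\}$ is large, and
$$\sum_{i\in Au}e_i=N_{Au}K(\tilde p_{Au},\hat p_A-\hat p_{Au})+N_{Au}K(\tilde p_{Au},\hat p_{Au}-p_u).$$
The first term is zero if $A$ is resolved. Otherwise it equals $N_{Au}(K(p_u,p_A)+O(\varepsilon))$.

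Without resampling, antisymmetry shows that the second term is exactly $M_{Au}K(p_u,\hat p_{Au})$. Under the bootstrap, Lemma 1(i) gives the same value up to $O(N_{Au}\varepsilon^2)$. Summed over the leaves, these values equal $\sum_{i:U_i=u}\omega_iK(p_u,\mathbf 1_{X_i})$, which is centered and has variance $O(n)$. Since $a>1/4$ under the bootstrap, in both cases
$$n_u\bar e_u=\sum_{\text{unresolved leaves }A}N_{Au}\big(K(p_u,p_A)+O(\varepsilon)\big)+O_P(n^{3/4-c}).\tag{7}$$

By (3), the fraction $f$ of missed rows is $O_P(L^s\varphi)$. Note also that $\gamma^*(a)<1/2$, because $a<3/4$.

**Part (a).** Here $\varphi\le n^{-1/4-c}$. By (7), $\bar e_u=O_P(n^{-1/4-c})$, so the third term of (6) is $o_P(\sqrt n)$. Moreover $\psi\le2/L$ for large $n$, and $\psi^2/k\le n^{-1/2-c}$ because $\kappa+a>1/2$. Proposition 2 then gives $F=o_P(\sqrt n)$. Hence $d=d^\circ+o_P(\sqrt n)$.

The residuals are bounded and $n^{-1}\sum_ie_i^2\to0$ in probability. So $\hat\Sigma$ converges to the covariance of the oracle products,
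$$\mathbb E\big[\operatorname{cov}(R^\circ\mid U)\otimes\operatorname{cov}(R^{\circ\prime}\mid U)\big],$$
which is positive definite by full support. The oracle products are independent, identically distributed and centered. The central limit theorem completes the proof of (a).

**Part (b).** Here $\varphi\ge n^{-1/4+c}$, so $\sqrt n\le n^{1-c}\varphi^2$. By Proposition 2 and A3, both $d^\circ$ and all terms of (6) except the third are $O_P(n^{1-c}\varphi^2)$.

Write $\pi_u=P(U=u)$. Since $s=1$, an unresolved leaf has $p_A=\pi_0p_0+\pi_1p_1$ and $N_{Au}=(1+o(1))\pi_uN_A$. Therefore (7) gives
$$\bar e_u=\big(K(p_u,\pi_0p_0+\pi_1p_1)+o(1)\big)f+O_P(n^{-1/4-c}).$$
Let $\bar f$ and $\bar f'$ be the averages of $f$ over the trees of each forest. Averaging (6) over all pairs of trees, the entry of $d$ named in the theorem satisfies
$$d=(\beta+o(1))\,n\bar f\bar f'+O_P(n^{1-c_0}\varphi^2)\tag{8}$$
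for some $c_0>0$, where $\beta=\pi_0\pi_1K(p_1,p_0)K'(p_1',p_0')\ne0$.

For one tree, let $G_t$ count the addresses of length $t$ for which no proper prefix has $U$ as a candidate. This is a Galton–Watson process, in which an individual has no children with probability $m/k$ and two children otherwise.

Let $D_1=D+O(1)$ bound the depth of the tree on $E$. Every address counted by $G_{D_1}$ passes through an unresolved leaf. Each leaf lies on $O(1)$ addresses of length $D_1$ and contains at least $c\ell$ rows. Hence $f\ge c\,2^{-D}G_{D_1}$ on $E$.

Fix $\gamma_1\in(\gamma,1/2)$. For large $n$, $G_t$ dominates the corresponding process with parameter $\gamma_1$. Its extinction probability is the smallest root of $z=\gamma_1+(1-\gamma_1)z^2$, namely $z_1=\gamma_1/(1-\gamma_1)$. On survival, its size divided by $(2(1-\gamma_1))^t$ converges almost surely to a positive limit (Athreya and Ney 1972, Chapter I).

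The candidate sets of different trees are independent. With probability at least $(1-z_1^B)^2-o(1)$, each forest thus has a tree with $f\ge(1-\gamma_1)^D/L$. If $\gamma_1$ is close enough to $\gamma$, this implies $\bar f\bar f'\ge n^{-c_0/2}\varphi^2$.

On that event, the first term of (8) dominates and $|d|/\sqrt n\to\infty$. The eigenvalues of $\hat\Sigma$ are bounded, so $Q\to\infty$ on that event as well. Letting $\gamma_1$ decrease to $\gamma$ completes the proof. ∎

### Proof for proposition 3

For one tree, consider $J=\sum_i(\hat p_i-p_{U_i})\cdot(\mathbf 1_{X_i}-p_{U_i})$ on $E$. A resolved leaf in stratum $u$ contributes $N_A\|\hat p_A-p_u\|^2$. By the analysis of variance identity, the resolved leaves together contribute at least the sum of the gains at all resolved split nodes.

By (3), all but $o_P(n)$ rows lie in resolved nodes at depth $D_0-1$. Each such node is split and has $O(\ell)$ rows, and its gain is at least $c$ by Lemma 1(iii). So the resolved leaves contribute at least $cn/\ell$ with probability tending to one.

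An unresolved leaf contributes $\sum_uN_{Au}(\hat p_A-p_u)\cdot(\hat p_{Au}-p_u)=O(\varepsilon N_A)$. These contributions total $O_P(n\varepsilon L^s\varphi)=o_P(n/\ell)$.

Thus $J\ge cn/\ell$ for each tree, and by linearity also for the forest. Cauchy–Schwarz gives $J^2\le2n\sum_i\|\hat p_i-p_{U_i}\|^2$, which proves the claim. ∎

### Proof for proposition 4

The bound (1) does not depend on $\ell$. It shows that every cell of depth $\lceil\log_2n\rceil+1$ contains $O(L^4)$ rows. Each split removes at least one row from a node. All trees therefore have depth at most $D_2=CL^4$, except with probability $O(n^{-10})$.

If column $j$ is $X$-critical for $(i,h)$, then it splits a node on the path of $i$ or $h$, either before or after the exchange. The exchange preserves the law of the data, so the expected number of $X$-critical columns is $O(D_2)$.

A $Y$-critical column must be a candidate on one of the two paths in the $Y$-tree. Given the data, the weights and the $X$-tree, a fixed column is a candidate within the first $D_2$ levels of these paths with probability at most $2D_2m/k$. Hence $P(\text{blocked})=O(D_2^2m/k)+o(1)\to0$.

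Apply Lemma 2 to the residuals with $\chi=1$ and $t=\sqrt n$. After averaging over the trees, we get
$$d=n\bar R\bar R'+\frac{n_0n_1}{n}(\bar R_1-\bar R_0)(\bar R_1'-\bar R_0')+o_P(n),\tag{9}$$
where $\bar R$ is the overall mean residual and $\bar R_u$ is the mean in stratum $u$. Given $Z$, the means $\bar R$ and $\bar R'$ are independent and identically distributed. Therefore $P(\bar R\bar R'\ge0)\ge1/2$.

It remains to bound the second term from below. Code $X$ as 0 or 1, so that $R_i=X_i-\hat p_i(1)$. Deleting $U$ from all candidate sets of a tree changes an expected fraction $O(D_2m/k)+o(1)$ of its residuals. We may thus assume that the tree ignores $U$.

Given $X$, $W$ and this tree, the $U_i$ are independent with laws $P(U\mid X_i)$. Let $r_x$ be the mean residual among the rows with $X_i=x$. The law of large numbers gives
$$\bar R_1-\bar R_0=\big(p_1(1)-p_0(1)\big)(r_1-r_0)+o_P(1).$$

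Residuals are nonnegative when $X_i=1$ and nonpositive when $X_i=0$. We can therefore bound $r_1-r_0$ from below using only the rows of weight zero. These form a fraction $e^{-1}+o_P(1)$ of the sample. They are independent of the fitted function, and in them $X$ is independent of $W$. If $v$ is the mean prediction of the tree at a new $W$, then
$$r_1-r_0\ge e^{-1}(1-v)+e^{-1}v-o_P(1)=e^{-1}-o_P(1).$$

The same holds for every tree of both forests. So the second term of (9) is at least $cn$ with probability tending to one. Hence $d\ge cn$, and therefore $Q\ge cn$, with probability at least $1/2-o(1)$. ∎
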